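# Fact-Finding by Pivotal Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which social networks lead a large majority election to the right decision when voters care only about its outcome. As in Ginzburg (2025), voters search for a conclusive fact at a strictly convex cost, do not observe the network, and pass any finding to their whole component. I study symmetric equilibria in which uninformed voters do not all vote alike. With $N$ voters, let $m_i$ be the size of voter $i$'s component, and let $q_N$ be the probability of success that costs $1/N$. Errors vanish along some sequence of equilibria if and only if $q_N\sum_i\min\{m_i/\sqrt N,1\}\to\infty$ in probability. With quadratic costs on Erdős–Rényi networks of fixed mean degree, this happens exactly when the mean degree is at least one. I also show that polarisation can make a fully connected electorate better informed.

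## 1 Introduction

A single vote rarely decides an election, so a voter who cares only about the result has little reason to check the facts (Downs, 1957). A fact, however, can be passed on. Whoever finds it may change the votes of her friends, of their friends, and so on. This raises the return to searching, but it also lets her wait for somebody else to search. How connected must an electorate be for the election to come out right?

This paper answers that question in the fact-finding model of Ginzburg (2025). His voters form a continuum, value casting the right vote for its own sake, and are assessed by the share who become informed. I keep his preferences over options, his search technology and his unobserved network. I make the electorate finite and let payoffs depend only on which option wins. All results concern symmetric equilibria in which informed voters follow their information and uninformed voters do not all vote alike.

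The first result is that the whole electorate never spends more on search, in expectation, than a constant multiple of *one* voter's stake. The constant does not depend on the number of voters or on the network.

The second and main result is a necessary and sufficient condition for errors to vanish in some equilibrium of a large election. The network enters through a single statistic, which adds up voters' component sizes after truncating them at $\sqrt N$. For example, suppose that success probability $y$ costs $y^\alpha$, with $\alpha>1$. An Erdős–Rényi network then requires $\alpha>2$ below its percolation threshold, $\alpha>4/3$ at the threshold, and nothing more above it. For power costs and non-random component sizes, I also determine how fast the smallest error vanishes, up to logarithmic factors.

The third result concerns polarisation, which always lowers the informed share in Ginzburg's model. Here it can do the opposite. In a large, fully connected electorate with a prior favourite and a positive marginal cost, the searchers are the extremists of the minority, and making them more extreme raises the informed share.

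The paper contributes to the literature on costly information in large elections. The closest result is that of Martinelli (2006). With common interests and noisy signals, he shows that the majority is right in the limit if the first two derivatives of the cost vanish at zero. Triossi (2013) allows for heterogeneous costs, and Heese (2019, 2022) for conflicting interests. In these models a signal reaches only the voter who paid for it. For isolated voters my condition gives the same quadratic threshold as Martinelli's, and it identifies the threshold for every other unobserved network.

Another literature studies communication before a vote. Buechel and Mechtenberg (2019) and Pogorelskiy and Shum (2019) take information as exogenous, while Braha and de Aguiar (2026) consider non-strategic peer influence. Gerardi and Yariv (2008) and Gershkov and Szentes (2009) allow for costly information, but let a designer choose the procedure.

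Finally, the proof builds on the insight of Feddersen and Pesendorfer (1996, 1997) that uninformed voters who condition on being pivotal leave the decision to informed ones. On a network, the number of informed voters need not be close to its mean. Lemma 4 gives a version of their insight that holds however this number is distributed.

## 2 Model

There are $N=2n+1\ge3$ voters, who choose between For and Against by simple majority, without abstention. The state $\theta\in\{0,1\}$ equals $1$ with probability $p\in(0,1)$. Voter $i$ receives $\theta-\lambda_i$ if For *wins*, and zero otherwise. Types $\lambda_i\in[0,1]$ are private and independent, with an atomless cdf $F$ such that $0<F(p)<1$.

Each voter privately chooses the probability $y\in[0,\bar q]$ with which she finds the state, where $0<\bar q<1$. She pays $k(y)$, where $k$ is continuous, strictly increasing and strictly convex, with $k(0)=0$. Set $k(y)=\infty$ for $y>\bar q$. Searches succeed independently.

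A *network* is a random partition $\Pi$ of the voters into components. It is independent of everything else, and its law is invariant under relabelling the voters. Let $m_i$ be the size of the component containing $i$. Voters know the law of $\Pi$ but not its realisation.

Voters first observe their types and search. Everybody whose component contains a successful searcher then learns the state, while the others observe nothing further. Finally, all vote.

An *equilibrium* is a symmetric Bayesian Nash equilibrium in which informed voters vote For if and only if $\theta=1$, and an uninformed voter, averaging over types, casts each vote with positive probability.

Let $W_\theta$ be the probability that the wrong option wins in state $\theta$, and call $W=W_0+W_1$ the *error*. Thus $W=0$ means that the decision is always right, and $W=1$ means that it is independent of the state.

**Discussion of modelling choices.** The function $k$ is Ginzburg's effort cost, written as a function of the success probability. Its convexity is his assumption that the marginal success per unit of marginal cost is decreasing. I take zero effort to be free and fruitless. The cap $\bar q$ never binds if $k(\bar q)\ge1$.

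Any graph gives a network in the above sense once voters are assigned to its vertices at random, and its links may fail in any way. The number $m_i-1$ is what Ginzburg calls the number of eventual connections. Here it may grow with $N$.

The restriction on uninformed votes excludes the familiar equilibria that are sustained by nobody being pivotal.

## 3 Analysis

Throughout, $c$, $C$ and $N_0$ denote positive constants that depend only on $p$, $F$ and $\bar q$, unless stated otherwise.

### 3.1 Equilibrium

A strategy matters to other voters through two numbers. One is the ex ante probability $q$ that the search succeeds. The other is the probability $t$ that a voter whose search fails plans to vote For should she remain uninformed.

Fix $(q,t)\in[0,\bar q]\times(0,1)$ for the other voters, and take a voter whose search fails. Let $P_\theta$ be the fall in the probability of error in state $\theta$ when she plans the right vote rather than the wrong one. Let $D_\theta$ be the further fall if her search succeeds instead. Let $r(v)$ be the maximiser of $vy-k(y)$.

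**Lemma 1.** *We have $P_\theta>0$ and $D_\theta\ge0$. An uninformed voter of type $\lambda$ votes For if $\lambda<\hat\lambda$ and Against if $\lambda>\hat\lambda$, where $\hat\lambda=pP_1/(pP_1+(1-p)P_0)$. She chooses success probability $r(v(\lambda))$, where*

$$v(\lambda)=\min\{p(1-\lambda)P_1,\ (1-p)\lambda P_0\}+p(1-\lambda)D_1+(1-p)\lambda D_0. \tag{1}$$

*Equilibria correspond to the fixed points of the continuous map $(q,t)\mapsto(q',t')$ given by*

$$q'=\int_0^1 r(v(\lambda))\,dF,\qquad t'=\frac1{1-q'}\int_0^{\hat\lambda}[1-r(v(\lambda))]\,dF. \tag{2}$$

The first term of (1) is Ginzburg's value of information, weighted by pivot probabilities, and it peaks at the indifferent type. The other terms are the value of correcting other people's votes. Their sum is linear in $\lambda$, so it peaks at an extreme.

**Proposition 1.** *An equilibrium exists. In every equilibrium, the expected search cost summed over all voters is at most $C$.*

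Intuitively, total spending is bounded by the expected number of successful searches that are individually decisive. This number could be large only if the election were often close even though many voters were informed. A tie would then be strong evidence about the state, and uninformed voters would change their votes.

### 3.2 Effect of connectivity

Define the *reach* of a network as

$$R=\sum_{i=1}^N\min\left\{\frac{m_i}{\sqrt N},\,1\right\}.$$

It ranges from $\sqrt N$, when voters are isolated, to $N$. For large $N$, define $q_N$ by $Nk(q_N)=1$.

**Proposition 2.** *Fix $p$, $F$ and $k$, and take any sequence of networks with $N\to\infty$ and reach $R_N$.*

*(i) There is a sequence of equilibria with $W\to0$ if and only if*

$$q_NR_N\to\infty\quad\text{in probability}. \tag{3}$$

*(ii) If (3) holds and $F(p)=1/2$, then $W\to0$ along every sequence of equilibria.*

*(iii) If $q_NR_N\to0$ in probability, then $W\to1$ along every sequence of equilibria.*

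Intuitively, private preferences add noise of order $\sqrt N$ to the vote count. A discovery by voter $i$ therefore swings a close election with probability of order $\min\{m_i/\sqrt N,1\}$. By Proposition 1, voters succeed with probability at most of order $q_N$. Condition (3) says that this much search drowns out the noise. The harder part is to show that, whenever it does, free-riding and the prior majority cannot prevent a good equilibrium.

**Corollary 1.** *Let $k(y)=\kappa y^\alpha$ on $[0,\bar q]$, with $\kappa>0$ and $\alpha>1$. Link each pair of voters independently with probability $d/N$, where $d\ge0$ is fixed. Put*

$$\alpha^*=\begin{cases}2&\text{if }d<1,\\ 4/3&\text{if }d=1,\\ 1&\text{if }d>1.\end{cases}$$

*Some sequence of equilibria has $W\to0$ if and only if $\alpha>\alpha^*$. If $\alpha<\alpha^*$, every sequence has $W\to1$.*

Thus, for $4/3<\alpha<2$, a large election is uninformative below the percolation threshold and can be fully informative at it, before any giant component exists.

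Reach also determines the size of the error. Let $\Gamma=Nk(1/R)$. This is roughly the total cost of enough search to move the vote count by one standard deviation.

**Proposition 3.** *Suppose that the list of component sizes is non-random and $N\ge N_0$. Every equilibrium satisfies*

$$W\sqrt{\log(e/W)}\ \ge\ c\min\{1,\Gamma\},$$

*and some equilibrium satisfies*

$$W\ \le\ Nk\!\left(\frac{C\log^3(e/W)}{R}\right).$$

*In particular, fix $k(y)=\kappa y^\alpha$ and suppose that $\Gamma=\kappa N/R^\alpha\to0$ as $N\to\infty$. Then the smallest equilibrium error equals $\Gamma$ up to a bounded power of $\log(1/\Gamma)$.*

### 3.3 Effect of polarisation

Condition (3) does not involve $F$, so polarisation has no effect on whether errors can vanish. It can matter when they do not. Following Ginzburg (2025), call $\hat F$ more polarised than $F$ if $\hat F\ge F$ below $p$ and $\hat F\le F$ above $p$. Let $\bar\lambda$ be the highest type in the support of $F$.

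**Proposition 4.** *Suppose that all voters belong to one component, $F(p)>1/2$, and $k'(0)>0$. Along every sequence of equilibria with $N\to\infty$, both the error and the expected share of uninformed voters converge to*

$$\min\left\{1,\ \frac{k'(0)}{(1-p)\bar\lambda}\right\}.$$

*Greater polarisation weakly lowers this limit. It does so strictly if it raises $\bar\lambda$ and the limit was below one.*

Intuitively, For wins unless somebody proves that the state is $0$. The voters keenest to find such a proof are those who dislike For the most.

## 4 Discussion

### 4.1 Interpretation of Results

In Ginzburg (2025), the effect of connectivity depends on the slope of a function $h$, which equals $1/[(1-y)k'(y)]$ at success probability $y$. For the possibility of a correct election, connectivity works in one direction only. Merging components weakly raises $R$, so it preserves (3) whatever that slope is.

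What matters instead is the behaviour of $h$ near zero. Since $R_N\le N$ and $Nq_N=q_N/k(q_N)$, some sequence of networks satisfies (3) if and only if $k'(0)=0$. Ginzburg's difficult facts, which have increasing $h$, fail this test. For them no network makes errors vanish.

For isolated voters, (3) reads $k(y)/y^2\to0$, so quadratic costs just fail. They succeed if voters form groups whose size tends to infinity, however slowly. If that size is $o(\sqrt N)$, Proposition 1 implies that the informed share tends to zero even as the election becomes correct.

### 4.2 Scope of the Results

When $F(p)\ne1/2$, condition (3) guarantees a good equilibrium, but I do not claim that all equilibria are good. In a related model, Heese (2019) finds equilibria in which voters follow the prior. The results also rely on voters not knowing their positions, so they do not cover designated fact-checkers.

### 4.3 The Volunteer's Dilemma

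With one component, the game is close to a volunteer's dilemma (Diekmann, 1985). Proposition 4 uses the familiar logic that only the keenest types volunteer in a large group (see Battaglini and Palfrey, 2025). With no links, the game is a standard model of rational ignorance. Reach places every network between these cases. Groups of size $\sqrt N$ already have the same reach as a fully connected electorate.

## References

Battaglini, M. and T. Palfrey (2025), "Welfare in the Volunteer's Dilemma," *Journal of Public Economics* 245, 105360.

Boucheron, S., G. Lugosi and P. Massart (2013), *Concentration Inequalities*, Oxford University Press.

Braha, D. and M. de Aguiar (2026), "Majority Correctness in Social Networks: From Well-Mixed Electorates to Complex Networks," arXiv:2607.14288.

Buechel, B. and L. Mechtenberg (2019), "The Swing Voter's Curse in Social Networks," *Games and Economic Behavior* 118.

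Diekmann, A. (1985), "Volunteer's Dilemma," *Journal of Conflict Resolution* 29.

Downs, A. (1957), *An Economic Theory of Democracy*, Harper.

Feddersen, T. and W. Pesendorfer (1996), "The Swing Voter's Curse," *American Economic Review* 86.

Feddersen, T. and W. Pesendorfer (1997), "Voting Behavior and Information Aggregation in Elections with Private Information," *Econometrica* 65.

Gerardi, D. and L. Yariv (2008), "Information Acquisition in Committees," *Games and Economic Behavior* 62.

Gershkov, A. and B. Szentes (2009), "Optimal Voting Schemes with Costly Information Acquisition," *Journal of Economic Theory* 144.

Ginzburg, B. (2025), "Fact-Finding in Social Networks," arXiv:2509.15454.

Heese, C. (2019), "Large Elections with Costly Information and Conflict of Interest," working paper.

Heese, C. (2022), "Information Frictions and Opposed Political Interests," working paper.

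van der Hofstad, R. (2017), *Random Graphs and Complex Networks*, Volume 1, Cambridge University Press.

Martinelli, C. (2006), "Would Rational Voters Acquire Costly Information?," *Journal of Economic Theory* 129.

Pogorelskiy, K. and M. Shum (2019), "News We Like to Share: How News Sharing on Social Networks Influences Voting Outcomes," SSRN 2972231.

Triossi, M. (2013), "Costly Information Acquisition. Is It Better to Toss a Coin?," *Games and Economic Behavior* 82.

## Appendix

Write $s=\sqrt N$. Unnumbered constants may change from line to line. Convexity gives $k(ay)\ge ak(y)$ for $a\ge1$, and the reverse for $a\le1$. Hoeffding's lemma and the Efron–Stein inequality can be found in Boucheron et al. (2013).

Let $K$ be the number of informed voters. An uninformed voter votes wrongly in state $\theta$ with probability $\tau_\theta$, where $\tau_0=t$ and $\tau_1=1-t$. Given $\Pi$ and the set of successful searchers, these votes are independent. Hence $W_\theta=Ew_\theta(K)$, where for $0\le j\le n$

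$$w_\theta(j)=\Pr[\mathrm{Bin}(N-j,\tau_\theta)\ge n+1],$$

$$f_\theta(j):=w_\theta(j)-w_\theta(j+1)=\binom{2n-j}{n}\tau_\theta^{\,n+1}(1-\tau_\theta)^{n-j}.$$

Both functions vanish for $j>n$. Since $w_0(0)+w_1(0)=1$ and $\Pr(K=0)>0$, we have $0<W\le1$.

### Proof of Lemma 1.

The plan of voter $i$ matters only if she is uninformed and exactly $n$ other voters vote wrongly. Conditioning on the failure of her search and using symmetry across voters,

$$P_\theta=\frac{E[(1-K/N)f_\theta(K)]}{(1-q)\tau_\theta}>0. \tag{4}$$

Success can only turn wrong votes into right ones, so $D_\theta\ge0$.

If the error probabilities are $\varepsilon_0$ and $\varepsilon_1$, type $\lambda$ loses $p(1-\lambda)\varepsilon_1+(1-p)\lambda\varepsilon_0$ relative to a correct decision. Compared with success, failure adds $p(1-\lambda)D_1+(1-p)\lambda D_0$ to this loss. It adds a further $(1-p)\lambda P_0$ if she plans to vote For, or $p(1-\lambda)P_1$ if she plans to vote Against. This gives the cutoff, (1) and (2). The map is continuous because $P_\theta$, $D_\theta$, $r$ and $F$ are. ∎

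### Preliminary results.

Put $B_\theta=D_\theta+\tau_\theta P_\theta$ and $B=B_0+B_1$. Thus $B_\theta$ is the fall in the probability of error when an unsuccessful voter, who plans to vote For with probability $t$, becomes successful. Let $K^{i,0}$ and $K^{i,1}$ be the values of $K$ when $i$'s search is forced to fail and to succeed. Then

$$NB_\theta=\sum_iE\big[w_\theta(K^{i,0})-w_\theta(K^{i,1})\big]=\frac1{1-q}\,E\sum_{i\text{ uninformed}}\big[w_\theta(K)-w_\theta(K+m_i)\big]. \tag{5}$$

Let $\underline t=\frac12(1-\bar q)\min\{F(p),1-F(p)\}$ and $\phi(x)=x\sqrt{\log(e/x)}$, with $\phi(0)=0$. On $[0,1]$ the function $\phi$ is increasing and concave, and $x\le\phi(x)\le\sqrt x$.

**Lemma 2.** *Drop the subscript $\theta$, and let $\tau\in[\underline t,1-\underline t]$. For integers $j,m\ge0$:*

*(a) $w(j)f(i)\le f(j)$ for $0\le i\le j$.*

*(b) $w(j)^2\le Ce^{-j/s}f(j)/f(0)$.*

*(c) $w(j)-w(j+m)\le C\min\{m/s,1\}\,\phi(w(j))$.*

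*(d) If $\tau\le1/2$, then $f(j)/f(0)\le\min\{1,Ce^{-j/s}\}$.*

*Suppose next that $\tau\ge1/2$, and put $T=(2\tau-1)s$.*

*(e) We have $f(0)\ge ce^{-CT^2}/s$ and $f(j)/f(0)\le e^{CTj/s-j(j-1)/(2N)}$. For $N\ge N_0$, also $f(\lceil s\rceil)\ge ce^Tf(0)$.*

*(f) Fix $M\ge1$. For $N$ large in terms of $M$, $w(\lceil Ms\rceil)$ is at least a positive constant depending only on $M$. If $T\ge2M+4$, then $w(\lceil Ms\rceil)\ge3/4$ for every $N$.*

*Proof.* We may assume $j\le n$. We have

$$\frac{f(j)}{f(0)}=[2(1-\tau)]^{-j}\prod_{l<j}\gamma_l,\qquad \gamma_l=\frac{2n-2l}{2n-l}. \tag{6}$$

The derivative of $\log\gamma_l$ in $l$ is $-n/[(n-l)(2n-l)]\le-1/N$. Hence $\gamma_{l+i}\le\gamma_le^{-i/N}$ for $l+i\le n$. This gives

$$\prod_{l<j}\gamma_l\le e^{-j(j-1)/(2N)},\qquad f(j)f(0)\le f(i)f(j-i)\,e^{-i(j-i)/N}\quad(i\le j). \tag{7}$$

(a) Since $\gamma_l$ is decreasing, $f(j+l)f(i)\le f(j)f(i+l)$. Summing over $l\ge0$ gives $w(j)f(i)\le f(j)w(i)\le f(j)$.

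(b) Take $i=\lfloor j/2\rfloor$. By (a) and (7),

$$w(j)^2\le\frac{f(j)^2}{f(i)f(j-i)}\le e^{-(j^2-1)/(4N)}\frac{f(j)}{f(0)},$$

and $(j^2-1)/(4N)\ge j/s-2$.

(c) This is the standard argument for the level-one inequality of Boolean analysis. Let $U=N-j\ge N/2$ and $X\sim\mathrm{Bin}(U,\tau)$. Differentiating $\Pr(X>n)$ in $\tau$ gives

$$E[(X-U\tau)\mathbf 1_{X>n}]=U(1-\tau)f(j).$$

Hoeffding's lemma states that $Ee^{\beta(X-U\tau)}\le e^{\beta^2U/8}$. By Jensen's inequality,

$$E[X-U\tau\mid X>n]\le\inf_{\beta>0}\left\{\frac{\beta U}8+\frac{\log(1/w(j))}\beta\right\}=\sqrt{\frac U2\log\frac1{w(j)}}.$$

Thus $f(j)\le C\phi(w(j))/s$. Summing over $j,\dots,j+m-1$ gives $w(j)-w(j+m)\le C(m/s)\phi(w(j))$. The same difference is also at most $w(j)\le\phi(w(j))$.

(d) This follows from (6), (7) and $j(j-1)/(2N)\ge j/s-2$.

(e) We have $f(0)=\tau\binom{2n}n4^{-n}(1-T^2/N)^n$, where $1-T^2/N=4\tau(1-\tau)\ge c$. This gives the first bound. Since $2(1-\tau)=1-T/s\ge c$, the first factor in (6) lies between $e^{Tj/s}$ and $e^{CTj/s}$. With (7), this gives the second bound. The third follows because $\gamma_l\ge1-l/n$, so that $\prod_{l<\lceil s\rceil}\gamma_l\ge c$ for large $N$.

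(f) The first claim follows from monotonicity in $\tau$ and the central limit theorem at $\tau=1/2$. If $T\ge2M+4$, then $\mathrm{Bin}(N-\lceil Ms\rceil,\tau)$ has mean at least $N/2+s$ and variance at most $N/4$. Chebyshev's inequality gives the second claim. ∎

**Lemma 3.** *For every $q\in[0,\bar q]$,*

$$e^{-CqR}\le E[e^{-K/s}\mid\Pi]\le2e^{-\sqrt{qR}/6}. \tag{8}$$

*For every $L>0$ there are $M\ge1$ and $\delta>0$, depending only on $L$ and $\bar q$, such that $\Pr(K\le Ms\mid\Pi)\ge\delta$ whenever $qR\le L$.*

*Proof.* The variable $K$ is at most the sum of $m_i$ over successful searchers. Hence the middle term of (8) is at least

$$\prod_i[1-q(1-e^{-m_i/s})]\ge e^{-qR/(1-\bar q)}.$$

That term is also at most $\Pr(K\le Ms\mid\Pi)+e^{-M}$, which gives the last claim.

For the upper bound, first let $q\le1/s$. Take a component of size $m$, and put $x=qm$ and $z=m/s\ge x$. It contributes a factor of at most $1-(1-e^{-x})(1-e^{-z})$. If $x\le2$, this is at most $e^{-x\min\{z,1\}/6}$. If $x>2$, it is at most $2e^{-x}\le e^{-x/2}$. Multiplying over components gives the bound $e^{-qR/6}\le2e^{-\sqrt{qR}/6}$.

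Now let $q>1/s$. Monotonicity in $q$ gives the bound $e^{-R/(6s)}$. Since $K$ is at least the number of successful searchers, we also have the bound $e^{-qs/2}$. Finally, $\max\{R/(6s),qs/2\}\ge\sqrt{qR}/6$. ∎

Call a pair $(q,t)$ *consistent* if $t'=t$. Exchanging the names of the states and of the options, and replacing $(p,\lambda)$ by $(1-p,1-\lambda)$, turns $t$ into $1-t$. It leaves $q$, $q'$, $K$, $B$ and $W$ unchanged. Whenever a single pair is considered, I therefore assume $t\le1/2$ and write $T=(1-2t)s$. Then $f_1(0)\ge f_0(0)$ and $W_1\ge W/2$.

We have $f_1(j)/\tau_1=[(1-t)/t]^jf_0(j)/\tau_0$. For any pair with $t\le1/2$, (4) therefore gives $P_1\ge P_0$, and so $\hat\lambda\ge p$. By (2),

$$t'\ge2\underline t\qquad\text{and}\qquad t'\ge F(p)-q'. \tag{9}$$

**Lemma 4.** *At a consistent pair, $t\in[\underline t,1-\underline t]$, and:*

*(a) $Ef_1(K)\le C\,Ef_0(K)$.*

*(b) $W_\theta\le Ef_\theta(K)/f_\theta(0)\le C\,Ee^{-K/s}$ for both states.*

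*(c) $k(q')\le\int k(r(v(\lambda)))\,dF\le q'B$.*

*(d) There is a constant $C_1\ge4$ such that $qB\le k(C_1q)$ whenever $q>0$ and $q'\le q$.*

*Proof.* The range of $t$ follows from (9).

(a) By (2), both $F(\hat\lambda)$ and $1-F(\hat\lambda)$ are at least $(1-\bar q)\underline t$. As $F$ is atomless, $\hat\lambda\in[c,1-c]$. Hence $P_0\le P_1\le CP_0$. Now use (4), noting that $1-K/N\ge1/2$ whenever $f_\theta(K)>0$.

(b) The first inequality is Lemma 2(a) with $i=0$. For $\theta=0$, the second is Lemma 2(d). For $\theta=1$, it then follows from part (a) and $f_1(0)\ge f_0(0)$.

(c) The minimum in (1) is at most the average of its two arguments with weights $\tau_1$ and $\tau_0$. Hence $v(\lambda)\le B$. Optimality gives $k(r(v))\le v\,r(v)$, and Jensen's inequality does the rest.

(d) Since $P_0\le P_1\le CP_0$, (1) gives $v(\lambda)\ge c\min\{\lambda,1-\lambda\}B$. So for some constant $c_1$, at least half of the types have $v(\lambda)\ge c_1B$. If $q'\le q$, then $r(c_1B)\le2q$. Take $C_1=\max\{4,2/c_1\}$. The claim is trivial if $4q>\bar q$. Otherwise the concave function $c_1By-k(y)$ is decreasing on $[2q,4q]$. Hence $2c_1qB\le k(4q)\le(4/C_1)k(C_1q)$. ∎

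**Lemma 5.** *Let $q_0=0$, or let $q_0>0$ be such that $k(C_1q_0)$ is finite and $q_0B>k(C_1q_0)$ at every consistent pair with $q=q_0$. Then there is an equilibrium with $q\ge q_0$.*

*Proof.* Compose the map (2) with the projection onto $[q_0,\bar q]\times[\underline t,1-\underline t]$. By Brouwer's theorem, the composition has a fixed point in this rectangle. By (9) and its mirror image, $t$ is not an endpoint, so the pair is consistent. If $q>q_0$, then $q'=q$. If $q=q_0$, then $q'\le q_0$. For $q_0=0$ this gives $q'=q$, and for $q_0>0$ it contradicts Lemma 4(d). ∎

The next lemma bounds the incentive to search from below. Part (a) is useful when uninformed voters are nearly evenly split, and part (b) when they are not.

**Lemma 6.** *At a consistent pair:*

*(a) $\displaystyle NB\ge ce^{-CT^2}E\left[\frac{R\,w_1(K)}{1+K/s}\right]$.*

*(b) If $M\ge1$ and $T\ge2M+4$, then*

$$NqB\ge E\Big[\Pr(K\le Ms\mid\Pi)\,\big(\tfrac34-E[w_1(K)\mid\Pi]\big)^+\Big].$$

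*(c) For $N\ge N_0$, $E[w_1(K)\mathbf 1_{K>s}]\le Ce^{-T}$.*

*Proof.* (a) Lemma 2(a) gives $w_1(j+1)\le(1-f_1(0))w_1(j)$. With Lemma 2(e),

$$w_1(j)-w_1(j+m)\ge(1-e^{-mf_1(0)})\,w_1(j)\ge ce^{-CT^2}\min\{m/s,1\}\,w_1(j).$$

Let $R^u$ be the contribution of uninformed voters to $R$. By (5), $NB\ge ce^{-CT^2}E[R^uw_1(K)]$. If $w_1(K)>0$, then $R^u\ge(N-K)/s\ge s/2$. Hence $R\le R^u+K\le R^u(1+2K/s)$, which proves the claim.

(b) Put $G_z=\Pr(K\le z\mid\Pi)$. The Efron–Stein inequality, applied to the independent search outcomes, gives

$$G_z(1-G_z)\le q\sum_i\Pr(K^{i,0}\le z<K^{i,1}\mid\Pi).$$

Multiply by $f_1(z)$, sum over $z$ and take expectations. Since $w_1(j)=\sum_{z\ge j}f_1(z)$, the right-hand side becomes $NqB_1$ by (5). On the left, the sum is non-negative, and

$$\sum_zf_1(z)G_z(1-G_z)\ge\Pr(K\le Ms\mid\Pi)\sum_{z\ge\lceil Ms\rceil}f_1(z)(1-G_z).$$

The last sum is at least $w_1(\lceil Ms\rceil)-E[w_1(K)\mid\Pi]$. Now apply Lemma 2(f).

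(c) For $K>s$, Lemma 2(a) and (e) give $w_1(K)\le f_1(K)/f_1(\lceil s\rceil)\le Ce^{-T}f_1(K)/f_1(0)$. Take expectations and use Lemma 4(b). ∎

**Lemma 7.** *There is an absolute constant $L_0\ge1$ with the following property. For each $L\ge L_0$ there are $c_L,C_L,N_L>0$, depending only on $L,p,F,\bar q$, such that if $N\ge N_L$, every consistent pair with $\mu:=\Pr(L\le qR<2L)>0$ satisfies*

$$NqB\ge c_L\exp\{-C_L\log^2(e/\mu)\}.$$

*Proof.* By (8), we can choose $L_0$ so that $\Pr(K\le s\mid\Pi)\le1/4$ whenever $qR\ge L_0$. Let $\mathcal E=\{L\le qR<2L\}$, and take $M$ and $\delta$ from Lemma 3 applied to $2L$. By Lemma 6(c), for a constant $C_2$,

$$E[w_1(K)\mathbf 1_{\mathcal E}]\le\mu/4+C_2e^{-T}.$$

If $T\ge\max\{2M+4,\log(4C_2/\mu)\}$, this is at most $\mu/2$. Lemma 6(b), restricted to $\mathcal E$, then gives $NqB\ge\delta\mu/4$.

Otherwise $T\le C_L\log(e/\mu)$. Restrict the expectation in Lemma 6(a) to $\mathcal E\cap\{K\le Ms\}$, which has probability at least $\delta\mu$. On this event $qR\ge1$, and $w_1(K)$ is bounded below by Lemma 2(f). Hence $NqB\ge c_L\mu e^{-CT^2}$. Both cases give the stated bound. ∎

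### Proof of Proposition 1.

Existence is Lemma 5 with $q_0=0$. In any equilibrium, (5) and Lemma 2(c) give

$$NB\le C\sum_\theta E\big[R\,\phi(w_\theta(K))\big]. \tag{10}$$

By $\phi(x)\le\sqrt x$, Lemma 2(b), and the inequality $ab\le1+a^4+b^4$,

$$qR\,\phi(w_\theta(K))\le CqR\,e^{-K/(4s)}\left(\frac{f_\theta(K)}{f_\theta(0)}\right)^{1/4}\le C\left[1+(qR)^4e^{-K/s}+\frac{f_\theta(K)}{f_\theta(0)}\right].$$

The second term in brackets has bounded expectation by (8), and the third by Lemma 4(b). Hence $NqB\le C$. By Lemma 4(c), the total expected cost is at most $C$, and so is $Nk(q)$. ∎

By convexity, it follows that whenever $q_N$ is defined, every equilibrium satisfies

$$q\le Cq_N. \tag{11}$$

### Proof of Proposition 2.

*Part (i), necessity.* Suppose $W\to0$. By Lemma 2(f), $\Pr(K\le Ms)\to0$ for every $M$, so $Ee^{-K/s}\to0$. The lower bound in (8) gives $qR_N\to\infty$ in probability, and (11) gives (3).

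*Part (i), sufficiency.* Fix $\eta\in(0,1)$ and $L\ge L_0$. Choose an integer $J$ such that $\sum_{j\ge J}j^{-2}\le\eta/2$ and

$$C_12^{-j}<\min\big\{1,\ c_L\exp\{-C_L\log^2(ej^2)\}\big\}\quad\text{for all }j\ge J. \tag{12}$$

By (3), $\Pr(q_NR_N<2^JL)\le\eta/2$ for large $N$. For such $N$, let $j\ge J$ be the smallest integer with

$$\Pr(2^jL\le q_NR_N<2^{j+1}L)\ge j^{-2}.$$

It exists, since otherwise the total probability would be at most $\eta$. Put $q_0=2^{-j}q_N$. By the minimality of $j$, $\Pr(q_0R_N<L)\le\eta$.

At every consistent pair with $q=q_0$, Lemma 7, (12) and convexity give

$$Nq_0B>C_12^{-j}=C_12^{-j}Nk(q_N)\ge Nk(C_1q_0).$$

By Lemma 5, there is an equilibrium with $q\ge q_0$. By Lemma 4(b) and (8), its error is at most $C(\eta+e^{-\sqrt L/6})$, where $C$ does not depend on $\eta$ or $L$. As $\eta$ and $L$ are arbitrary, the infimum of $W$ over equilibria tends to zero.

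*Part (ii).* Since $R_N\le N$, condition (3) implies $k'(0)=0$. As $v(\lambda)>0$ for $0<\lambda<1$, every equilibrium has $q>0$.

Suppose that $W\not\to0$. By Lemma 4(b) and (8), there are $L,\eta>0$ such that $\Pr(qR_N\le L)\ge\eta$ along a subsequence. With (3), this implies $q/q_N\to0$. Since $R_N\ge s$, it also implies $q\le L/s$. By (9), $t\ge1/2-q$, so $T\le2L$.

Lemmas 6(a), 3 and 2(f) now give a constant $c'>0$, depending on $L$, such that

$$Nq_NB\ge c'\,E\big[q_NR_N\mathbf 1_{qR_N\le L}\big]\to\infty.$$

On the other hand, Lemma 4(d) and convexity give $NqB\le Nk(C_1q)\le C_1q/q_N$ for large $N$. Thus $Nq_NB\le C_1$, a contradiction.

*Part (iii).* By (11), $qR_N\to0$ in probability. By (8), $K/s\to0$ in probability. Lemma 2(c) gives

$$1-W=\sum_\theta E[w_\theta(0)-w_\theta(K)]\le C\,E\min\{K/s,1\}\to0.\qquad∎$$

### Proof of Corollary 1.

Here $q_N=(\kappa N)^{-1/\alpha}$. By Proposition 2, it suffices to show that $R_N/N^{1/\alpha^*}$ is bounded away from zero and infinity in probability. The facts about random graphs used below are in van der Hofstad (2017, Chapters 4 and 5).

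If $d<1$, then $Em_i\le1/(1-d)$. Hence $R_N\ge s$ and $ER_N\le s/(1-d)$.

If $d>1$, then with probability tending to one some component contains a fixed positive fraction of the voters. Hence $R_N$ is of order $N$.

If $d=1$, then $\Pr(m_i\ge j)$ is of order $j^{-1/2}$ uniformly in $j\le\lceil s\rceil$, and $Em_i=O(N^{1/3})$. Moreover, $Z=\#\{i:m_i\ge s\}$ satisfies $\operatorname{Var}Z\le N\,Em_i$. The tail estimate gives $ER_N=O(N^{3/4})$ and shows that $EZ$ is of order $N^{3/4}$. Since $\operatorname{Var}Z=O(N^{4/3})=o((EZ)^2)$, we have $R_N\ge Z\ge EZ/2$ with probability tending to one. ∎

### Proof of Proposition 3.

Here $R$ is a constant, and the law of $K$ given $\Pi$ does not depend on $\Pi$.

*Lower bound.* If $qR\le1$, Lemmas 3 and 2(f) give $W\ge c$. If $qR>1$, then convexity, Lemma 4(c), (10) and the concavity of $\phi$ give

$$\Gamma\le\frac{Nk(q)}{qR}\le\frac{NB}R\le C\phi(W).$$

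*Upper bound.* By Lemma 4(b) and (8), every equilibrium satisfies

$$W\le Ce^{-\sqrt{qR}/6}. \tag{13}$$

Fix a constant $L\ge L_0$ such that $qR\ge L$ implies $W\le1/4$. We first show that every equilibrium with $qR\ge L$ satisfies

$$NqB\ge cW/\log(e/W). \tag{14}$$

For $j>s$ we have $f_0(j)=[t/(1-t)]^{j+1}f_1(j)\le e^{-T}f_1(j)$, because $t/(1-t)\le1-T/s$. By Lemmas 4(a) and 2(d),

$$Ef_1(K)\le Cf_0(0)\Pr(K\le s)+Ce^{-T}Ef_1(K).$$

Choose a constant $T_0\ge6$ for which the last coefficient is at most $1/2$ when $T\ge T_0$. For such $T$, Lemma 4(b) and $f_0(0)\le f_1(0)$ give $W\le2W_1\le C\Pr(K\le s)$. Lemma 6(b) with $M=1$ gives $NqB\ge\Pr(K\le s)/2$, and (14) follows.

If $T<T_0$, Lemma 2(a) and (e) give $w_1(j)\le Ce^{-j/s}$. Hence $1+K/s\le C\log(e/w_1(K))$ whenever $w_1(K)>0$. The function $x/\log(e/x)$ is increasing and convex on $[0,1]$. Lemma 6(a) and Jensen's inequality therefore give $NqB\ge cW_1/\log(e/W_1)$, and (14) follows again.

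Now put $q_0=L/R$. By Lemma 7 with $\mu=1$, there is a constant $c_2\in(0,1]$ such that $Nq_0B\ge c_2$ at every consistent pair with $q=q_0$. If $Nk(C_1q_0)\ge c_2$, then $Nk(C_1q_0/c_2)\ge1$, and any equilibrium satisfies the required bound.

Otherwise, Lemma 5 gives an equilibrium with $qR\ge L$. By (14) and Lemma 4(d), it satisfies $W\le C\log(e/W)\,Nk(C_1q)$. By (13), $q\le C\log^2(e/W)/R$. Convexity moves the factor $C\log(e/W)$ inside $k$, which proves the bound.

*Power costs.* Let $\Gamma\to0$. The lower bound and $\phi(W)\le\sqrt W$ give $W\ge c\Gamma^2$. Substituting this into the logarithm gives $W\ge c\Gamma/\sqrt{\log(1/\Gamma)}$. In the equilibrium just constructed, either $W\le\Gamma$ or $W\le Nk(C\log^3(e/\Gamma)/R)$. The argument of $k$ tends to zero, since $R\ge\sqrt N$ and $\Gamma\ge\kappa N^{1-\alpha}$. Hence $W=O(\Gamma\log^{3\alpha}(1/\Gamma))$. ∎

### Proof of Proposition 4.

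Here $K\in\{0,N\}$, so (4) gives $P_0=P_1$ and $\hat\lambda=p$. By (11), $q\to0$, and so $t\to F(p)>1/2$. If nobody succeeds, For therefore wins with probability tending to one. Writing $Q=(1-q)^{N-1}$, we obtain

$$v(\lambda)=Q(1-p)\lambda+o(1)$$

uniformly in $\lambda$. Both $W$ and the expected uninformed share equal $Q+o(1)$.

Let $Q^*$ be the limit of $Q$ along a subsequence. If $Q^*(1-p)\bar\lambda>k'(0)$, a fixed positive mass of types chooses a success probability bounded away from zero, contradicting $q\to0$. If $Q^*(1-p)\bar\lambda<k'(0)$, then eventually nobody searches, so $Q^*=1$. Hence $Q^*=\min\{1,k'(0)/[(1-p)\bar\lambda]\}$.

Finally, let $\hat F$ be atomless and more polarised than $F$. By continuity, $\hat F(p)=F(p)$, so the formula applies to $\hat F$ as well. Since $\hat F\le F$ above $p$, the highest type under $\hat F$ is at least $\bar\lambda$. ∎
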